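\documentclass[draftcls,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\en}{\mathsf{e}}
\newcommand{\de}{\mathsf{d}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\bicav}{\operatorname{bicav}}
\newcommand{\Gseq}{\Gamma_{\mathsf{seq}}}
\newcommand{\Gsim}{\Gamma_{\mathsf{sim}}}

\begin{document}

\title{Strategic Communication with a Return Link:\\ A Coding Theorem and a Jump at Zero Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
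\maketitle

\begin{abstract}
An encoder commits to a strategy in order to influence a decoder that holds state information $Z$ about a finite i.i.d.\ source $U$. The channel is noisy, with capacity $C>0$. We study this problem when the decoder can talk back over a noiseless link of rate $R>0$, in any number of rounds, and is free to lie. We assume that distinct state symbols induce distinct beliefs about the source. This holds generically, and costs no generality when the utilities do not depend on $Z$. If the decoder learns each source symbol after acting on it, the encoder's long-run utility has a single-letter expression: Bayesian persuasion over Kaspi's two-way rate region, with no truth-telling constraint. If the decoder learns nothing between its actions, as in the one-way model of Le Treust and Tomala, the limit is the regularization of this expression. The two limits agree when $R\geq H(Z|U)$, but they can be far apart at small rates. For a generic source and $C\geq H(U|Z)$, we construct utilities for which, in the second model, every $R>0$ gives the encoder its maximal utility $1$, whereas $R=0$ gives at most the probability of guessing $Z$ from $U$.
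\end{abstract}

\section{Introduction}\label{sec:intro}

What does an encoder gain by listening to a decoder that has its own objectives? Le Treust and Tomala \cite{LT18} determine how far an encoder with commitment power can steer an autonomous decoder through a noisy channel, when the decoder privately observes state information. Their solution combines the Bayesian persuasion game of Kamenica-Gentzkow \cite{KG11} with the rate of Wyner-Ziv \cite{WZ76}, and extends their result without state information \cite{LT19}. Their encoder addresses a decoder whose beliefs it does not know, and one message must serve for all of them. Yet communicating devices can usually talk in both directions. The encoder could ask the decoder what it knows. The answer must then be compressed, and it is chosen by a device that wants to extract more information than the encoder wishes to give.

In Economics, this is the problem of persuading a privately informed receiver. In the one-shot binary-action models of Kolotilin \emph{et al.} \cite{KMZL17} and Guo-Shmaya \cite{GS19}, asking the receiver for a report does not help the sender. In mechanism design, correlated information can be extracted with payments \cite{CM88}, \cite{MRZ05}, and linking many decisions can replace payments \cite{JS07}. These mechanisms ask for the agent's information in full. Fadel-Segal \cite{FS09} show that incentives can increase the amount of communication that a one-shot problem requires.

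In Information Theory, Kaspi \cite{Kaspi85} characterizes the rates of two-way source coding between cooperating terminals. Ma-Ishwar \cite{MI13} and Braverman-Rao \cite{BR14} study an unbounded number of rounds, and Yassaee-Gohari-Aref \cite{YGA15} treat interactive coordination. Strategic coding has been investigated for Gaussian sources \cite{ALB17}, under different commitment assumptions \cite{LT20}, and with several decoders or a relay \cite{BL21}, \cite{BL22}. In these strategic models the messages travel in one direction. A return link raises a difficulty identified by Lapidoth \cite{Lapidoth97}: a selfish terminal that is handed a codebook picks the codeword it likes best, which need not be the one that describes its observation.

In this work, we add a noiseless return link of rate $R>0$ to the model of \cite{LT18}. Throughout, the alphabets are finite, the channel capacity $C$ is positive, and distinct state symbols induce distinct beliefs about the source. We consider a \emph{sequential} decoder, which learns each source symbol after acting on it, and a \emph{simultaneous} decoder, which does not. Without a return link, both lead to the value found in \cite{LT18}. We obtain the following results.
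\begin{itemize}
\item For the sequential decoder, we give a single-letter characterization of the encoder's long-run utility (Theorem \ref{th:seq}). The only constraints are Kaspi's two rate constraints, so the decoder's freedom to lie costs neither utility nor rate. We also express the solution as a biconcavification (Theorem \ref{th:cav}).
\item For the simultaneous decoder, the limit is the regularization of the same expression (Theorem \ref{th:sim}). When $R\geq H(Z|U)$, both limits equal the utility of an encoder that observes the state information itself (Corollary \ref{cor:informed}).
\item With a simultaneous decoder, an arbitrarily small return rate makes new beliefs achievable (Theorem \ref{th:decoy}). The encoder can hide its message among \emph{decoys} that fit the decoder's state information, although it learns almost nothing about that information.
\item As a consequence, for generic sources, $C\geq H(U|Z)$ and suitable utilities, the simultaneous value jumps at $R=0$ (Theorem \ref{th:jump}). The jump can cover almost the whole range of the encoder's utility. In particular, the regularization in Theorem \ref{th:sim} cannot be dropped.
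\end{itemize}
We do not obtain a general single-letter formula for the simultaneous decoder when $0<R<H(Z|U)$, and we do not treat noisy return links.

Several tools are borrowed. Our audits combine the cut-and-choose method of cryptography, see \cite{LP07}, with the scoring rules of peer prediction \cite{MRZ05}. The control of beliefs by a tight rate comes from \cite{LT18}, \cite{LT19}, and the auxiliary variable of the converse from \cite{Kaspi85}. Schieler-Cuff \cite{SC14} observed, for secrecy systems, that a short list of candidates hides individual symbols and that causal disclosure removes this effect. Our decoy protocol uses hashing by likelihood level, as in \cite{BR14}, \cite{TVW18}, to stop short of decoding.

Sec.~\ref{sec:model} formulates the problem and Sec.~\ref{sec:char} states the characterizations. Sec.~\ref{sec:examples} contains a binary example and the jump at zero rate. The other proofs are in App.~\ref{app:cav}--\ref{app:decoy}.

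\section{Strategic Coding Problem with a Return Link}\label{sec:model}

\subsection{Coding Strategies and Utility Functions}

The pairs $(U_i,Z_i)$ are i.i.d.\ with distribution $\PP(u,z)$, whose marginals are positive. The encoder observes $U^n$ and the decoder observes $Z^n$. The forward channel $\mc{T}(y|x)$ is memoryless, with capacity $C=\max_{\PP(x)}I(X;Y)$. The decoder's actions lie in $\mc{V}$. All alphabets are finite, logarithms are in base $2$, $\Delta(\mc{U})$ is the set of distributions on $\mc{U}$, and $\delta_u$ is the point mass at $u$. The index $i$ refers to source letters and $j$ to rounds.

\begin{definition}[Encoding and Decoding Strategies]
An encoding strategy $\sigma$ of length $n$ specifies a number of rounds $r$, integers $n_j\geq0$ and finite sets $\mc{M}_j$ such that
\begin{align}
\sum_{j=1}^r n_j\leq n,\qquad \sum_{j=1}^r\log|\mc{M}_j|\leq nR,
\end{align}
together with the encoder's maps in the following exchange. In round $j$:
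\begin{itemize}
\item the decoder sends $M_j\in\mc{M}_j$ without noise, as a function of $(Z^n,Y_1,\ldots,Y_{j-1})$;
\item the encoder chooses $X_j\in\mc{X}^{n_j}$ as a function of $(U^n,M_1,\ldots,M_j)$ and of a private random seed, and the decoder observes the channel output $Y_j\in\mc{Y}^{n_j}$.
\end{itemize}
After the last round, the decoder acts. A \emph{simultaneous} decoder chooses $V_i$ as a function of $(Z^n,Y_1,\ldots,Y_r)$. A \emph{sequential} decoder may also use $U^{i-1}$. A pure decoding strategy specifies the messages and the actions, and a decoding strategy $\tau$ is a distribution over pure ones.
\end{definition}

\begin{definition}[Utility Functions]
For $\phi:\mc{U}\times\mc{Z}\times\mc{V}\to\mathbb{R}$, we write
\begin{align}
\Phi^n_\phi(\sigma,\tau)=\E_{\sigma,\tau}\bigg[\frac1n\sum_{i=1}^n\phi(U_i,Z_i,V_i)\bigg].
\end{align}
The encoder and the decoder have utility functions $\phi_\en$ and $\phi_\de$, and long-run utilities $\Phi^n_\en=\Phi^n_{\phi_\en}$ and $\Phi^n_\de=\Phi^n_{\phi_\de}$.
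\end{definition}

\subsection{Bayesian Persuasion Game}

The encoder commits to $\sigma$ and announces it. The decoder makes no commitment, about its messages or about its actions.

\begin{definition}[Encoder's Value]
Let $\mathsf{BR}_\de(\sigma)$ be the set of strategies $\tau$ that maximize $\Phi^n_\de(\sigma,\tau)$. The quantity
\begin{align}
\sup_\sigma\ \min_{\tau\in\mathsf{BR}_\de(\sigma)}\Phi^n_\en(\sigma,\tau)\label{eq:value}
\end{align}
is denoted by $\Gseq^n$ for the sequential decoder and by $\Gsim^n$ for the simultaneous decoder.
\end{definition}

There are finitely many pure decoding strategies, and one of them attains the minimum in \eqref{eq:value}. The problem of \cite{LT18} is $\Gsim^n$ with $R=0$.

\begin{assumption}[Distinct Beliefs]\label{as:distinct}
If $z\neq z'$, then the distributions $\PP(\cdot|z)$ and $\PP(\cdot|z')$ on $\mc{U}$ are different.
\end{assumption}

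\begin{remark}[Scope of the Assumption]
No rank condition is involved. When $|\mc{U}|\geq2$, Assumption \ref{as:distinct} holds for almost every $\PP$, however large $\mc{Z}$ is. If the utilities do not depend on $z$, we may first merge the symbols that induce the same belief. This leaves \eqref{eq:value} unchanged, because the discarded part of $Z^n$ is only private randomization for the decoder.
\end{remark}

\section{Characterizations}\label{sec:char}

\subsection{Conversations with Two Information Constraints}

\begin{definition}[Conversation]
A \emph{conversation} is a finite sequence $W=(W_1,\ldots,W_{2r})$ of finitely valued random variables such that $W_j - (Z,W^{j-1}) - U$ is a Markov chain for odd $j$, and $W_j-(U,W^{j-1})-Z$ is a Markov chain for even $j$. We denote by $\QQ(u,z,w)$ the joint distribution, whose marginal on $(u,z)$ is $\PP$.
\end{definition}

The odd messages are the decoder's and the even ones are the encoder's. Any message may be constant.

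\begin{definition}[Optimal Utility]
For $z\in\mc{Z}$ and $p\in\Delta(\mc{U})$, let $\psi_\en(z,p)$ be the minimum of $\E_p[\phi_\en(U,z,v)]$ over the actions $v$ that maximize $\E_p[\phi_\de(U,z,v)]$. We define
\begin{align}
\Phi^\star(C,R)=\sup\Big\{\E\,\psi_\en\big(Z,\QQ(\cdot|W,Z)\big):\ \ I(U;W|Z)\leq C,\ \ I(Z;W|U)\leq R\Big\},\label{eq:single}
\end{align}
where $W$ ranges over conversations. Let $\Phi^\star_k(C,R)$ be the same quantity for the source $(U^k,Z^k)$, the actions $\mc{V}^k$, the utilities averaged over the $k$ letters, and the bounds $(kC,kR)$. We set
\begin{align}
\Phi^\infty(C,R)=\sup_{k\geq1}\Phi^\star_k(C,R).
\end{align}
\end{definition}

We comment on these definitions.
\begin{itemize}
\item The function $\psi_\en$ is the robust utility of \cite{LT18}, and the two constraints are those of \cite{Kaspi85}. As in \cite{MI13}, \eqref{eq:single} involves one source letter but no bound on the number of messages.
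\item Nothing in \eqref{eq:single} requires that the decoder be willing to send its messages.
\item In $\Phi^\star_k$, best replies are chosen letter by letter. The objective is therefore $\frac1k\sum_i\E\,\psi_\en(Z_i,\beta_i)$, where $\beta_i$ is the distribution of $U_i$ given $Z^k$ and the conversation.
\item The condition $I(Z;W|U)=0$ is the Markov chain $W-U-Z$. Hence $\Phi^\star(C,0)$ is the one-way value of \cite{LT18}.
\end{itemize}

\subsection{Main Results}

\begin{theorem}[Sequential Decoder]\label{th:seq}
Under Assumption \ref{as:distinct}, for $C>0$ and $R>0$,
\begin{align}
\Gseq^n\leq\Phi^\star(C,R)\quad\text{for all }n,\qquad\qquad \lim_{n\to\infty}\Gseq^n=\Phi^\star(C,R).
\end{align}
Moreover, one sequence of encoding strategies guarantees $\Phi^\star(C,R)-o(1)$ against the best replies of both kinds of decoder.
\end{theorem}

Thus $\Phi^\star(C,R)$ is also the best guarantee for an encoder that does not know which kind of decoder it faces.

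\begin{theorem}[Simultaneous Decoder]\label{th:sim}
Under Assumption \ref{as:distinct}, for $C>0$ and $R>0$,
\begin{align}
\Gsim^n\leq\Phi^\infty(C,R)\quad\text{for all }n,\qquad\qquad \lim_{n\to\infty}\Gsim^n=\Phi^\infty(C,R).
\end{align}
\end{theorem}

The achievability parts are proved in App.~\ref{app:ach} and the converses in App.~\ref{app:conv}. The encoder runs a cooperative two-way code on many blocks in parallel. After each message of the decoder, it asks for the state information of a few random blocks. It checks that the answer explains the message and that it predicts the source as well as true state information would. If a check fails, it stops talking.

\begin{corollary}[Large Return Rate]\label{cor:informed}
If $R\geq H(Z|U)$, then
\begin{align}
\Phi^\star(C,R)=\Phi^\infty(C,R)=\sup_{\QQ(w|u,z):\ I(U;W|Z)\leq C}\E\,\psi_\en\big(Z,\QQ(\cdot|W,Z)\big).\label{eq:informed}
\end{align}
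\end{corollary}

The proof is in App.~\ref{app:conv}. The right-hand side is the value of \cite{LT18} for an encoder that observes $(U^n,Z^n)$. The next result concerns the opposite regime.

\begin{theorem}[Decoys at Vanishing Return Rate]\label{th:decoy}
Let $\QQ(u,z,w)=\PP(u,z)\QQ(w|u)$ satisfy $I(U;W|Z)\leq C$, and let $\lambda\in[0,1]$. For every $R>0$,
\begin{align}
\Phi^\infty(C,R)\geq \E\,\psi_\en\Big(Z,\ \lambda\,\QQ(\cdot|W,Z)+(1-\lambda)\,\PP(\cdot|Z)\Big).\label{eq:decoy}
\end{align}
\end{theorem}

The proof is in App.~\ref{app:decoy}. The belief in \eqref{eq:decoy} is that of a decoder which receives the true $W$ with probability $\lambda$, and otherwise a fresh sample from $\QQ(w|Z)$. The encoder cannot draw such a sample, since it does not know $Z$. In our protocol the decoder generates the samples without learning which one is true, and the encoder refers to them by short labels.

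\begin{remark}[No Return Link]
For $R=0$, both $\Gseq^n$ and $\Gsim^n$ converge to $\Phi^\star(C,0)$. For $\Gsim^n$ this is the main theorem of \cite{LT18}. For $\Gseq^n$, App.~\ref{app:conv} applies unchanged, and App.~\ref{app:ach} applies with a one-way Wyner-Ziv code and no audits.
\end{remark}

\begin{remark}[Equal Utility Functions]
If $\phi_\en=\phi_\de$, then $\Gsim^n\leq\Gseq^n$. Under the hypotheses of Theorems \ref{th:seq} and \ref{th:sim}, it follows that $\Phi^\infty=\Phi^\star$. Up to sign, this is Kaspi's distortion-rate function with an unbounded number of rounds. A gap between the two decoders requires a conflict of interest.
\end{remark}

\begin{remark}[Assumption \ref{as:distinct} Cannot Be Removed]
Let $U$ and $Z$ be independent fair bits, $\mc{V}=\{0,1\}$, $\phi_\de=(1+z)\mb{1}\{v=u\}$ and $\phi_\en=(1-2z)\mb{1}\{v=u\}$. Revealing $U$ exactly when $Z=0$ shows that $\Phi^\star(1,1)\geq1/4$. In the game, the decoder can apply its strategy to the flipped sequence $(1-Z_i)_i$. A best reply is therefore correct at least as often on $\{Z_i=1\}$ as on $\{Z_i=0\}$, and both values are at most $0$.
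\end{remark}

\subsection{Concavification}

For $q\in\Delta(\mc{U}\times\mc{Z})$, a finite convex combination $q=\sum_w\lambda_wq_w$ is an \emph{encoder's splitting} if each $q_w$ has the form $q(u,z)a_w(u)$. It is a \emph{decoder's splitting} if each $q_w$ has the form $q(u,z)b_w(z)$. A function $F$ is \emph{biconcave} if $F(q)\geq\sum_w\lambda_wF(q_w)$ for all splittings of either kind. We denote by $\bicav F$ the smallest biconcave function above $F$, and we set
\begin{align}
L_{s,t}(q)=\sum_zq(z)\,\psi_\en\big(z,q(\cdot|z)\big)+s\,H_q(U|Z)+t\,H_q(Z|U).
\end{align}

\begin{theorem}[Biconcavification]\label{th:cav}
For $C>0$ and $R>0$,
\begin{align}
\Phi^\star(C,R)=\min_{s,t\geq0}\Big\{\bicav L_{s,t}(\PP)-s\big(H(U|Z)-C\big)-t\big(H(Z|U)-R\big)\Big\}.\label{eq:cav}
\end{align}
\end{theorem}

The proof, in App.~\ref{app:cav}, follows the method of Aumann-Hart \cite{AH86} and Ma-Ishwar \cite{MI13}. With encoder's splittings only and $t=0$, \eqref{eq:cav} becomes the Lagrangian formula of \cite{LT18}.

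\section{Examples}\label{sec:examples}

\subsection{Binary Source and State}

In the example of \cite{LT18}, $U$ is uniform on $\{u_1,u_2\}$, with $\PP(z_1|u_1)=0.3$ and $\PP(z_1|u_2)=0.9$. The encoder earns $1$ when the decoder's belief in $u_2$ exceeds $0.6$, and $0$ otherwise. For $C\geq1$, the one-way value is about $0.644$.

The state $z_1$ has probability $0.6$ and induces the belief $0.75$, while $z_2$ induces the belief $0.125$. For $R\geq H(Z|U)\simeq0.675$, Corollary \ref{cor:informed} lets the encoder treat the two states separately. It says nothing in state $z_1$, and in state $z_2$ it splits the belief between $0$ and a point just above $0.6$. Against either decoder, the value is $0.6+0.4\cdot0.125/0.6\simeq0.683$.

\subsection{A Jump at Zero Return Rate}

Let $G(R)$ be the maximum of $\Pr(\hat Z=Z)$ over the distributions $\PP(u,z)\QQ(\hat z|u,z)$ with $I(Z;\hat Z|U)\leq R$. We have $G(0)=\sum_u\max_z\PP(u,z)$, and $G(R)<1$ whenever $R<H(Z|U)$.

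\begin{theorem}[Jump at Zero Rate]\label{th:jump}
Suppose that $|\mc{Z}|\geq2$, that $\PP(u,z)>0$ for all $(u,z)$, and that $z\mapsto\PP(u|z)$ is injective for each $u$. Let $C\geq H(U|Z)$. There exist a finite set $\mc{V}$ and utilities $\phi_\de$, $\phi_\en$, with $\phi_\en$ taking values in $\{0,1\}$, such that
\begin{align}
\Phi^\infty(C,R)=1\quad\text{for all }R>0,\qquad\qquad\Phi^\star(C,R)\leq G(R)\quad\text{for all }R\geq0.
\end{align}
\end{theorem}

\begin{IEEEproof}
The hypotheses imply $|\mc{U}|\geq2$. Put $p_{u,z}=\frac12\delta_u+\frac12\PP(\cdot|z)$. For a belief $p$, let $\ell(p,z)$ be the vector $\big(p(u')/\PP(u'|z)\big)_{u'}$, normalized to have sum $1$. It is continuous in $p$. The vector $\ell(p_{u,z},z)$ has its unique largest coordinate at $u$, and the ratio of this coordinate to each of the others is $1+1/\PP(u|z)$. These vectors are therefore distinct for distinct pairs $(u,z)$. Choose $\gamma>0$ such that the sets
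\begin{align}
\mc{N}_{u,z}=\big\{\ell(p,z):\ \|p-p_{u,z}\|_2\leq\gamma\big\}
\end{align}
are pairwise disjoint. Let $\mc{V}\subset\Delta(\mc{U})$ be a finite $\gamma$-net that contains every $p_{u,z}$, and set
\begin{align}
\phi_\de(u,z,v)=-\|v-\delta_u\|_2^2,\qquad \phi_\en(u,z,v)=\mb{1}\big\{v=p_{u',z}\text{ for some }u'\big\}.
\end{align}
The decoder's best replies to $p$ are the points of $\mc{V}$ nearest to $p$. Hence $\psi_\en(z,p_{u,z})=1$, and Theorem \ref{th:decoy} with $W=U$ and $\lambda=\frac12$ gives $\Phi^\infty(C,R)=1$.

In any conversation, the Markov chains give $\QQ(w|u,z)=a_w(u)b_w(z)$. So $\ell(\QQ(\cdot|w,z),z)$ is the normalization $\bar a_w$ of $a_w$, which does not depend on $z$. Let $\hat z(w)=z$ if $\bar a_w\in\bigcup_u\mc{N}_{u,z}$, and let $\hat z(w)$ be arbitrary if there is no such $z$. If $\psi_\en(z,\QQ(\cdot|w,z))>0$, then $\QQ(\cdot|w,z)$ is within $\gamma$ of some $p_{u,z}$, so that $\hat z(w)=z$. The objective in \eqref{eq:single} is thus at most $\Pr(\hat z(W)=Z)$. This is at most $G(R)$, because $I(Z;\hat z(W)|U)\leq I(Z;W|U)\leq R$.
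\end{IEEEproof}

For instance, let $U$ be binary and $Z$ be uniform on $m\geq 2$ symbols, with distinct beliefs in $[\frac14,\frac34]$. The one-way value is at most $G(0)\leq 3/(2m)$. With a return link of any positive rate, the value against a simultaneous decoder is $1$. Against a sequential decoder, reaching $1$ requires the full rate $H(Z|U)$.

\appendices

\section{Proof of Theorem \ref{th:cav}}\label{app:cav}

For a conversation $W$ about a source of distribution $q$, let $q_w$ be the distribution of $(U,Z)$ given $W=w$. Let $F(q)$ be the supremum of $\E\,L_{s,t}(q_W)$ over all such conversations. A message of either party induces a splitting of the corresponding kind, and every splitting arises in this way.

Silence gives $F\geq L_{s,t}$. A first message can be followed by a nearly optimal conversation for each of its values, so $F$ is biconcave. If $F'\geq L_{s,t}$ is biconcave, induction on the number of messages gives $F'(q)\geq\E F'(q_W)\geq\E L_{s,t}(q_W)$. Hence $F=\bicav L_{s,t}$, and the expression in braces in \eqref{eq:cav} equals
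\begin{align}
\sup_W\Big\{\E\,\psi_\en\big(Z,\QQ(\cdot|W,Z)\big)+s\big(C-I(U;W|Z)\big)+t\big(R-I(Z;W|U)\big)\Big\}.\label{eq:lagr}
\end{align}
This is at least $\Phi^\star(C,R)$ for all $s,t\geq0$.

Two conversations can be mixed by announcing an independent coin in the first message. So $\Phi^\star$ is concave, bounded and nondecreasing on $[0,\infty)^2$. At the interior point $(C,R)$ it has a supergradient $(s,t)\geq0$. Since the utility of $W$ is at most $\Phi^\star\big(I(U;W|Z),I(Z;W|U)\big)$, this choice makes \eqref{eq:lagr} at most $\Phi^\star(C,R)$. \hfill$\blacksquare$

\section{Achievability Proofs of Theorems \ref{th:seq} and \ref{th:sim}}\label{app:ach}

\subsection{Reduction to the Control of the Decoder's Information}

For any function $\phi$, we define
\begin{align}
\mu_\phi(z,p)=\max_v\E_p[\phi(U,z,v)],\qquad
\Val_\phi(\QQ)=\sum_{z,w}\max_v\sum_u\QQ(u,z,w)\phi(u,z,v).
\end{align}
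Thus $\Val_\phi(\QQ)=\E\,\mu_\phi(Z,\QQ(\cdot|W,Z))$. When $|\phi|\leq1$, both $\mu_\phi(z,\cdot)$ and $\Val_\phi$ are $1$-Lipschitz for the $L^1$ norm.

\begin{lemma}[Exact Penalty]\label{lem:penalty}
Let $\mc{S}$ be a finite set of pairs $(z,p)$. There is $\Lambda\geq0$ such that, with $\chi=\Lambda\phi_\de-\phi_\en$,
\begin{align}
\psi_\en(z,p)\geq\Lambda\,\mu_{\phi_\de}(z,p)-\mu_\chi(z,p)\label{eq:penalty}
\end{align}
for all $(z,p)$, with equality on $\mc{S}$.
\end{lemma}

\begin{IEEEproof}
The right-hand side is the minimum over $v$ of $\E_p[\phi_\en(U,z,v)]+\Lambda\big(\mu_{\phi_\de}(z,p)-\E_p[\phi_\de(U,z,v)]\big)$. The term in parentheses vanishes for best replies, which gives the inequality. On $\mc{S}$, it is bounded away from zero for all other actions. For large $\Lambda$, these actions do not attain the minimum.
\end{IEEEproof}

The main step is the next proposition. Whatever its utility function and whatever its messages, the decoder can do almost as well as with the information $(W,Z)$, and hardly better.

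\begin{proposition}[Control of Information]\label{prop:control}
Under Assumption \ref{as:distinct}, let $W$ be a conversation with $I(U;W|Z)<C$ and $I(Z;W|U)<R$. For every $\varepsilon>0$ and all large $n$, there is an encoding strategy $\sigma$ such that, for both kinds of decoder and every $\phi$ with $|\phi|\leq1$,
\begin{align}
\Big|\max_\tau\Phi^n_\phi(\sigma,\tau)-\Val_\phi(\QQ)\Big|\leq\varepsilon.
\end{align}
\end{proposition}

We first deduce the two achievability results. Take a conversation that is nearly optimal in \eqref{eq:single}. Replacing it by silence with a small probability, according to an announced coin, makes both constraints strict and changes the utility arbitrarily little. Apply Lemma \ref{lem:penalty} to the pairs $(z,\QQ(\cdot|w,z))$, and take $\sigma$ from Proposition \ref{prop:control}. Put $c=\Lambda\|\phi_\de\|_\infty+\|\chi\|_\infty$. Every best reply $\tau$, of either kind of decoder, satisfies
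\begin{align}
\Phi^n_\en(\sigma,\tau)&=\Lambda\,\Phi^n_\de(\sigma,\tau)-\Phi^n_\chi(\sigma,\tau)\label{eq:a1}\\
&\geq\Lambda\max_{\tau'}\Phi^n_\de(\sigma,\tau')-\max_{\tau'}\Phi^n_\chi(\sigma,\tau')\label{eq:a2}\\
&\geq\Lambda\Val_{\phi_\de}(\QQ)-\Val_\chi(\QQ)-c\,\varepsilon\label{eq:a3}\\
&=\E\,\psi_\en\big(Z,\QQ(\cdot|W,Z)\big)-c\,\varepsilon.\label{eq:a4}
\end{align}
Eq.~\eqref{eq:a1} is the definition of $\chi$, and \eqref{eq:a2} uses that $\tau$ is a best reply. Eq.~\eqref{eq:a3} is Proposition \ref{prop:control}, and \eqref{eq:a4} is the equality case of Lemma \ref{lem:penalty}. As $c$ does not depend on $\varepsilon$, this proves the achievability part of Theorem \ref{th:seq} and its last assertion.

For Theorem \ref{th:sim}, fix $k$. The source $(U^k,Z^k)$ satisfies Assumption \ref{as:distinct}. The simultaneous game of length $kn'$ is the simultaneous game of length $n'$ for this source, with $k$ channel uses and $kR$ return bits per letter. The argument above gives $\liminf\Gsim^n\geq\Phi^\star_k(C,R)$ along multiples of $k$. For other $n$, the encoder ignores fewer than $k$ letters, which changes each maximum in \eqref{eq:a2} by $O(k/n)$.

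The rest of this appendix proves Proposition \ref{prop:control}.

\subsection{A Block Code for an Honest Decoder}

We use the achievability part of Kaspi's theorem \cite{Kaspi85} in the following form. It also follows from \cite[Theorem 1]{YGA15} with unlimited common randomness, after fixing all the randomness by averaging.

\begin{lemma}[Two-Way Coding \cite{Kaspi85}, \cite{YGA15}]\label{lem:kaspi}
Let $W$ be a conversation and $\eta>0$. For large $N$, there is an interactive code over noiseless links, with finitely many rounds, fixed message sets and deterministic maps, that has the following properties. The encoder, holding $U^N$, sends at most $N(I(U;W|Z)+\eta)$ bits. The decoder, holding $Z^N$, sends at most $N(I(Z;W|U)+\eta)$ bits and then computes $\hat W^N$. The expected $L^1$ distance between $\QQ$ and the empirical distribution of $(U^N,Z^N,\hat W^N)$ is at most $\eta$.
\end{lemma}

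Let $r$ be the number of rounds of this code. We modify it by replacing each message of the encoder, independently with probability $\eta/r$, by a uniform element of its message set. Write $\mb{U}=U^N$ and $\mb{Z}=Z^N$, and let $\Pi^*$ be the transcript when the decoder follows the code. Let $T$ be uniform on $\{1,\ldots,N\}$ and independent of the rest. The distribution $\hat\QQ$ of $(U_T,Z_T,\hat W_T)$ satisfies $\|\hat\QQ-\QQ\|_1\leq3\eta$.

Let $\beta_i$ be the distribution of $U_i$ given $(\mb{Z},\Pi^*,U^{i-1})$. Then
\begin{align}
\E\,D\big(\beta_T\,\big\|\,\hat\QQ(\cdot|\hat W_T,Z_T)\big)&=H_{\hat\QQ}(U|W,Z)-\tfrac1NH(\mb{U}|\mb{Z},\Pi^*)\label{eq:b1}\\
&\leq H_{\hat\QQ}(U|W,Z)-H_\QQ(U|W,Z)+\eta.\label{eq:b2}
\end{align}
Eq.~\eqref{eq:b1} is the chain rule, since $\hat W^N$ is a function of $(\mb{Z},\Pi^*)$. Eq.~\eqref{eq:b2} holds because $I(\mb{U};\Pi^*|\mb{Z})$ is at most the number of bits sent by the encoder. The bound tends to $0$ with $\eta$.

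By Pinsker's inequality and the Lipschitz properties, we can fix $\eta$ and $N$ such that the rates of the code are below $C$ and $R$, and such that for all $|\phi|\leq1$,
\begin{align}
\Val_\phi(\hat\QQ)\geq\Val_\phi(\QQ)-\frac\varepsilon2,\qquad\qquad
\frac1N\sum_{i=1}^N\E\,\mu_\phi(Z_i,\beta_i)\leq\Val_\phi(\QQ)+\frac\varepsilon2.\label{eq:block}
\end{align}
An honest simultaneous decoder obtains $\Val_\phi(\hat\QQ)$ by acting on $(\hat W_i,Z_i)$.

In round $j$ of this code, after the partial transcript $\pi$, the decoder should send $d_j(\mb{z},\pi)$. For any partial transcript $\pi$, let $f(\pi,\mb{u})$ be the probability that the encoder gives the answers in $\pi$ when it holds $\mb{u}$ and receives the decoder's messages in $\pi$. Our modification ensures that $f>0$. Define the belief $\alpha(\mb{z},\pi)\in\Delta(\mc{U}^N)$ by
\begin{align}
\alpha(\mb{z},\pi)(\mb{u})\ \propto\ \PP^{\otimes N}(\mb{u}|\mb{z})\,f(\pi,\mb{u}).
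\end{align}
Since $f>0$, the equality $\alpha(\mb{z},\pi)=\alpha(\mb{z}',\pi)$ forces $\PP^{\otimes N}(\cdot|\mb{z})=\PP^{\otimes N}(\cdot|\mb{z}')$, hence $\mb{z}=\mb{z}'$ by Assumption \ref{as:distinct}. All the sets are finite, so there is $\kappa\in(0,1]$ with
\begin{align}
\|\alpha(\mb{z},\pi)-\alpha(\mb{z}',\pi)\|_2^2\geq\kappa\qquad\text{for all }\pi\text{ and all }\mb{z}\neq\mb{z}'.\label{eq:kappa}
\end{align}
We use the quadratic score $s(\alpha',\mb{u})=2\alpha'(\mb{u})-\|\alpha'\|_2^2$. It lies in $[-1,1]$ and satisfies
\begin{align}
\sum_{\mb{u}}\alpha(\mb{u})\,s(\alpha',\mb{u})=\|\alpha\|_2^2-\|\alpha-\alpha'\|_2^2.\label{eq:score}
\end{align}
Let $\Pi^*_j$ be the honest transcript after $j$ rounds. The expected score of an honest decoder before round $j$ is $g_j=\E\|\alpha(\mb{Z},\Pi^*_{j-1})\|_2^2$.

\subsection{The Audited Strategy}

From now on $N$, $r$ and $\kappa$ are fixed and $n\to\infty$. We cut the source into $B=\lfloor n/N\rfloor$ blocks $(\mb{U}_b,\mb{Z}_b)$ and ignore the remaining letters. Put $a=\lceil\sqrt B\,\rceil$ and $\theta=B^{-1/8}$. The encoder uses independent seeds for each block and each round. At the start, all blocks are \emph{live}. We denote by $\Pi_{j,b}$ the actual transcript of block $b$ after $j$ rounds. For $j=1,\ldots,r$:
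\begin{enumerate}
\item The decoder sends a message $M_{j,b}$ for each live block.
\item The encoder draws a uniformly random set $A_j$ of $a$ live blocks and sends it.
\item The decoder sends a sequence $\mb{Z}'_b\in\mc{Z}^N$ for each $b\in A_j$.
\item The audit is \emph{passed} if $M_{j,b}=d_j(\mb{Z}'_b,\Pi_{j-1,b})$ for all $b\in A_j$, and
\begin{align}
S_j:=\frac1a\sum_{b\in A_j}s\big(\alpha(\mb{Z}'_b,\Pi_{j-1,b}),\mb{U}_b\big)\geq g_j-\theta.
\end{align}
The blocks of $A_j$ then cease to be live. If the audit is passed, the encoder sends its answer of round $j$ for every live block. Otherwise it sends ``stop'' in this and all later transmissions.
\end{enumerate}
The audits take $O(\sqrt n\log n)$ bits. The rates of the block code are strictly below $C$ and $R$. Hence, for large $n$, the return link suffices, and the encoder's $2r$ transmissions can be carried by channel codes of total length at most $n$ and vanishing maximal error probability. This defines $\sigma$.

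\emph{Lower bound.} Suppose that the decoder decodes the channel codes and answers honestly. Consider this play with error-free transmissions, continued whatever the audit outcomes. Each $S_j$ is then an average of $a$ i.i.d.\ variables in $[-1,1]$ with mean $g_j$. By Chebyshev's inequality, some audit fails with probability at most $r/(a\theta^2)\to0$. So, with probability tending to $1$, the actual decoder obtains the honest transcript of all but $ra$ blocks. By \eqref{eq:block},
\begin{align}
\max_\tau\Phi^n_\phi(\sigma,\tau)\geq\Val_\phi(\QQ)-\varepsilon/2-o(1).\label{eq:lower}
\end{align}

\subsection{Few Lies Are Answered}

For the upper bound, it suffices to treat a sequential decoder that receives the encoder's messages without noise, since it could simulate the channel. We fix a pure strategy $\tau$ of this decoder. Its \emph{view} consists of $Z^n$ and all messages exchanged so far.

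\begin{lemma}[Beliefs about Live Blocks]\label{lem:factor}
At any time, given the view, the sequences $\mb{U}_b$ of the live blocks are independent of each other and of all other source symbols. The distribution of $\mb{U}_b$ is $\alpha(\mb{Z}_b,\Pi_b)$, where $\Pi_b$ is the transcript of block $b$ up to the encoder's last answer.
\end{lemma}

\begin{IEEEproof}
The joint probability of $u^n$ and the view is a product of the following factors: $\PP^{\otimes N}(\mb{u}_b,\mb{z}_b)f(\pi_b,\mb{u}_b)$ for each block, the probability of the ignored letters, the probabilities of the sets $A_j$, the indicators that the decoder's messages agree with $\tau$, and the indicators of the outcomes of completed audits. Completed audits involve only blocks that are no longer live. So the sequence $\mb{u}_b$ of a live block appears only in its own factor.
\end{IEEEproof}

A live block contains a \emph{lie} in round $j$ if $M_{j,b}\neq d_j(\mb{Z}_b,\Pi_{j-1,b})$. Let $\ell_j$ be the number of such blocks divided by $B$. Let $I_j$ be the indicator that the first $j$ audits are passed, with $I_0=1$. Let $\Pi^*_{j,b}$ be the transcript that honest play would produce in block $b$ with the same seeds. It equals $\Pi_{j,b}$ as long as the block is answered and contains no lie.

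\begin{lemma}[Answered Lies]\label{lem:lies}
For each $j$, we have $\E[I_j\ell_j]\to0$ as $n\to\infty$, uniformly in $\tau$.
\end{lemma}

\begin{IEEEproof}
Work on the event $I_{j-1}=1$. Let $J_b$ be the indicator of a lie in block $b$ in round $j$, and put
\begin{align}
\alpha_b=\alpha(\mb{Z}_b,\Pi_{j-1,b}),\qquad \alpha'_b=\alpha(\mb{Z}'_b,\Pi_{j-1,b}),\qquad\alpha^*_b=\alpha(\mb{Z}_b,\Pi^*_{j-1,b}).
\end{align}
We introduce three error terms, set to zero when $I_{j-1}=0$.
\begin{itemize}
\item $D_1$ is the absolute difference between $S_j$ and the average of $\|\alpha_b\|_2^2-\|\alpha_b-\alpha'_b\|_2^2$ over $A_j$. After step 3, the blocks of $A_j$ are still live and the $\alpha'_b$ are determined by the view. Lemma \ref{lem:factor} and \eqref{eq:score} give $\E D_1\leq a^{-1/2}$.
\item $D_2$ is the absolute difference between the averages of $\|\alpha_b\|_2^2-\kappa J_b$ over $A_j$ and over all blocks live in step 1. These numbers lie in $[-1,1]$ and are fixed before $A_j$ is drawn, so $\E D_2\leq a^{-1/2}$.
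\item $D_3=\big|\frac1B\sum_{b=1}^B\|\alpha^*_b\|_2^2-g_j\big|$. The terms are i.i.d., so $\E D_3\leq B^{-1/2}\leq a^{-1/2}$.
\end{itemize}
Let $B'\geq B-ra$ be the number of blocks live in step 1. On the event $I_j=1$,
\begin{align}
g_j-\theta&\leq\frac1a\sum_{b\in A_j}\big(\|\alpha_b\|_2^2-\kappa J_b\big)+D_1\label{eq:l1}\\
&\leq\frac1{B'}\sum_{b\text{ live}}\|\alpha_b\|_2^2-\kappa\ell_j+D_1+D_2\label{eq:l2}\\
&\leq g_j+\sum_{j'<j}\ell_{j'}+\frac{ra}B-\kappa\ell_j+D_1+D_2+D_3.\label{eq:l3}
\end{align}
Eq.~\eqref{eq:l1} uses \eqref{eq:kappa}: an audited block with a lie passes the first check only if $\mb{Z}'_b\neq\mb{Z}_b$. Eq.~\eqref{eq:l2} uses $B'\leq B$. Eq.~\eqref{eq:l3} holds because $\alpha_b=\alpha^*_b$ on live blocks with no earlier lie, and all the squared norms lie in $[0,1]$.

Since $I_j\leq I_{j'}$ for $j'<j$, taking expectations gives
\begin{align}
\kappa\,\E[I_j\ell_j]\leq\sum_{j'<j}\E[I_{j'}\ell_{j'}]+\theta+\frac{ra}B+\frac3{\sqrt a}.
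\end{align}
The lemma follows by induction on $j$.
\end{IEEEproof}

\emph{Upper bound.} Call a block \emph{clean} if it is live at the end and contains no lie in any round whose audit was passed. The view determines which blocks are clean. The expected fraction of the others is at most $ra/B+\sum_j\E[I_j\ell_j]=o(1)$.

A lie in a round whose audit fails receives no answer. So, in a clean block, $\Pi_b$ is a prefix of the complete honest transcript $\Pi^*_b$. Before the decoder acts, we reveal to it $\Pi^*_b$ for every clean block. The completion uses seeds that have not been used before. In the proof of Lemma \ref{lem:factor}, it only replaces $f(\pi_b,\mb{u}_b)$ by $f(\pi^*_b,\mb{u}_b)$. Given the enlarged view, each clean $\mb{U}_b$ thus has distribution $\alpha(\mb{Z}_b,\Pi^*_b)$ and is independent of all other source symbols.

It follows that the conditional expected payoff per letter in a clean block is at most $\nu(\mb{Z}_b,\Pi^*_b)$, where
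\begin{align}
\nu(\mb{z},\pi)=\frac1N\sum_{i=1}^N\E\big[\mu_\phi(Z_i,\beta_i)\,\big|\,\mb{Z}=\mb{z},\Pi^*=\pi\big]\in[-1,1].
\end{align}
In any other block, the payoff per letter is at most $1\leq\nu(\mb{Z}_b,\Pi^*_b)+2$. Each pair $(\mb{Z}_b,\Pi^*_b)$ has the distribution of $(\mb{Z},\Pi^*)$, whatever $\tau$ is. Summing over the blocks and using \eqref{eq:block}, we obtain
\begin{align}
\Phi^n_\phi(\sigma,\tau)\leq\E\,\nu(\mb{Z},\Pi^*)+o(1)\leq\Val_\phi(\QQ)+\varepsilon/2+o(1),
\end{align}
uniformly in $\tau$ and in $|\phi|\leq1$. With \eqref{eq:lower}, this proves Proposition \ref{prop:control}. \hfill$\blacksquare$

\section{Converse Proofs of Theorems \ref{th:seq} and \ref{th:sim}}\label{app:conv}

Fix $\sigma$ and a pure best reply $\tau$ that attains the minimum in \eqref{eq:value}. Actions have no effect on later observations. Hence, almost surely, $V_i$ is a best reply to the decoder's current belief $\beta_i$ about $U_i$, and is a worst one for the encoder. This gives
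\begin{align}
\Phi^n_\en(\sigma,\tau)=\frac1n\sum_{i=1}^n\E\,\psi_\en(Z_i,\beta_i).\label{eq:c0}
\end{align}
Let $\Pi=(M_1,Y_1,\ldots,M_r,Y_r)$. Every prefix $\pi$ of a transcript satisfies
\begin{align}
\Pr(\pi|u^n,z^n)=f(\pi,u^n)\,g(\pi,z^n).\label{eq:rect}
\end{align}
Here $f$ is the probability that the encoder and the channel produce the outputs in $\pi$ in response to the messages in $\pi$, and $g$ indicates that these messages agree with $\tau$. Appending a message changes only $g$, and appending an output changes only $f$. So $\Pi$ is a conversation for the source $(U^n,Z^n)$. By the chain rule,
\begin{align}
I(U^n;\Pi|Z^n)&=\sum_jI(U^n;Y_j|Z^n,M^j,Y^{j-1})\leq\sum_jI(X_j;Y_j)\leq nC,\label{eq:c1}\\
I(Z^n;\Pi|U^n)&=\sum_jI(Z^n;M_j|U^n,M^{j-1},Y^{j-1})\leq\sum_j\log|\mc{M}_j|\leq nR.\label{eq:c2}
\end{align}

\emph{Simultaneous decoder.} Here $\beta_i$ is the distribution of $U_i$ given $(\Pi,Z^n)$. Eq.~\eqref{eq:c0}, \eqref{eq:c1} and \eqref{eq:c2} give $\Gsim^n\leq\Phi^\star_n(C,R)\leq\Phi^\infty(C,R)$.

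\emph{Sequential decoder.} Here $\beta_i$ is the distribution of $U_i$ given $(\Pi,Z^n,U^{i-1})$. Let $T$ be uniform on $\{1,\ldots,n\}$ and independent of the rest, and set
\begin{align}
(U,Z)=(U_T,Z_T),\qquad W_0=(T,U^{T-1},Z_{T+1}^n),\qquad W=(W_0,\Pi).
\end{align}
The variable $W_0$ is independent of $(U,Z)$, and we include it in the first message. Given $w_0=(i,u^{i-1},z_{i+1}^n)$ and $(u_i,z_i)$, the sequences $U_{i+1}^n$ and $Z^{i-1}$ are independent. Averaging \eqref{eq:rect} over them gives $\Pr(\pi|w_0,u_i,z_i)=\bar f(\pi,w_0,u_i)\,\bar g(\pi,w_0,z_i)$, where
\begin{align}
\bar f(\pi,w_0,u_i)=\sum_{u_{i+1}^n}\PP(u_{i+1}^n|z_{i+1}^n)f(\pi,u^n),\qquad
\bar g(\pi,w_0,z_i)=\sum_{z^{i-1}}\PP(z^{i-1}|u^{i-1})g(\pi,z^n).
\end{align}
Again a message changes only $\bar g$ and an output changes only $\bar f$. Hence $W$ is a conversation for the single letter $(U,Z)$.

By \eqref{eq:rect}, $\Pr(u_i|\pi,z^n,u^{i-1})$ is proportional to $\PP(u_i,z_i)\bar f(\pi,w_0,u_i)$. Therefore $\beta_T=\QQ(\cdot|W,Z)$. Symmetrically, the distribution of $Z_T$ given $(T,\Pi,U^n,Z_{T+1}^n)$ is that of $Z$ given $(W,U)$. The chain rule then yields $nH(U|W,Z)=H(U^n|\Pi,Z^n)$ and $nH(Z|W,U)=H(Z^n|\Pi,U^n)$. With \eqref{eq:c1} and \eqref{eq:c2}, we get
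\begin{align}
I(U;W|Z)\leq C,\qquad I(Z;W|U)\leq R.
\end{align}
By \eqref{eq:c0}, $\Phi^n_\en(\sigma,\tau)=\E\,\psi_\en(Z,\QQ(\cdot|W,Z))\leq\Phi^\star(C,R)$. \hfill$\blacksquare$

\emph{Proof of Corollary \ref{cor:informed}.} For any $\QQ(w|u,z)$, the pair $(Z,W)$ is a conversation, whose two information terms are $I(U;W|Z)$ and $H(Z|U)$. So $\Phi^\star(C,R)$ is at least the right-hand side of \eqref{eq:informed}. Conversely, let $\Pi$ be admissible for $\Phi^\star_k(C,R)$. Let $T$ be uniform on $\{1,\ldots,k\}$ and $W=(T,\Pi,(Z_i)_{i\neq T})$. The belief about $U_T$ given $(W,Z_T)$ is $\beta_T$. Since the $U_i$ are independent given $Z^k$,
\begin{align}
I(U_T;W|Z_T)=\frac1k\sum_{i=1}^kI(U_i;\Pi|Z^k)\leq\frac1kI(U^k;\Pi|Z^k)\leq C.
\end{align}
So every $\Phi^\star_k(C,R)$ is at most the right-hand side of \eqref{eq:informed}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:decoy}}\label{app:decoy}

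We construct a conversation for the source $(\mb{U},\mb{Z})=(U^k,Z^k)$. Only its information terms matter, so the encoder's messages may be very long.

\subsection{The Conversation}

Appending an independent fair bit to $W$ changes neither the beliefs nor $I(U;W|Z)$. We may thus assume that
\begin{align}
\rho_{\mb{z}}(\mb{w}):=\prod_{i=1}^k\QQ(w_i|z_i)\leq2^{-k}\qquad\text{for all }\mb{w}\in\mc{W}^k,\ \mb{z}\in\mc{Z}^k.
\end{align}
Fix an integer $K\geq2$, and take $k\geq\log K$. Let $1\geq t_1>\cdots>t_m>0$ be the distinct positive values of $K\rho_{\mb{z}}(\mb{w})$ over all pairs $(\mb{w},\mb{z})$. They depend only on joint types, so $m\leq(k+1)^{|\mc{W}||\mc{Z}|}$.

The encoder privately draws $\mb{W}$ from $\prod_i\QQ(w_i|U_i)$, and independent marks $E_{\mb{w}}$, uniform on $(0,1]$, for all $\mb{w}\in\mc{W}^k$. It announces a uniformly random labelling $h:\mc{W}^k\to\{1,\ldots,K^3\}$. Then, for $j=1,\ldots,m$:
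\begin{itemize}
\item The encoder announces a set $\mc{A}_j\subset\mc{W}^k$. A sequence $\mb{w}\neq\mb{W}$ belongs to it if $E_{\mb{w}}\leq t_j$. The true sequence $\mb{W}$ belongs to it as long as the decoder has not announced the label $h(\mb{W})$. If this label was first announced in step $j^*<j$, then $\mb{W}\in\mc{A}_j$ if and only if $t_{j^*}E_{\mb{W}}\leq t_j$.
\item The decoder announces the set of labels of the sequences $\mb{w}\in\mc{A}_j$ with $K\rho_{\mb{Z}}(\mb{w})=t_j$.
\end{itemize}
Finally, the encoder sends $h(\mb{W})$ with probability $\lambda$, and otherwise a label chosen uniformly among those announced. The label $h(\mb{W})$ is announced at the latest when $t_j=K\rho_{\mb{Z}}(\mb{W})$, so this step is well defined.

The transcript $\Pi$ factorizes as in \eqref{eq:rect}, so it is a conversation. Define the lists
\begin{align}
\mc{L}_0=\{\mb{w}:E_{\mb{w}}\leq K\rho_{\mb{Z}}(\mb{w})\},\qquad\mc{L}=\mc{L}_0\cup\{\mb{W}\}.
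\end{align}
Given $\mb{Z}$, the size of $\mc{L}_0$ has mean $K$ and variance at most $K$. The decoder announces only labels of elements of $\mc{L}$, and considers each element in at most one step.

\subsection{Information Constraints}

The Markov chain $\Pi-(\mb{W},\mb{Z})-\mb{U}$ gives
\begin{align}
I(\mb{U};\Pi|\mb{Z})\leq I(\mb{U};\mb{W}|\mb{Z})=k\,I(U;W|Z)\leq kC.
\end{align}
By the chain rule used in \eqref{eq:c2}, $I(\mb{Z};\Pi|\mb{U})$ is at most the joint entropy of the decoder's messages. These are described by at most $|\mc{L}|$ pairs made of a step and a label. Adding a continuation bit to each pair and a final stop bit gives a prefix code, so
\begin{align}
I(\mb{Z};\Pi|\mb{U})\leq(K+1)\big(\log(mK^3)+2\big)+1.
\end{align}
For fixed $K$ this is $O(\log k)$, hence at most $kR$ for large $k$.

\subsection{Posterior Beliefs}

We compare the conversation with an ideal experiment on the same probability space. Put $\xi_{\mb{w}}=E_{\mb{w}}$ for $\mb{w}\neq\mb{W}$, and $\xi_{\mb{W}}=K\rho_{\mb{Z}}(\mb{W})E_{\mb{W}}$. Then $\mc{L}=\{\mb{w}:\xi_{\mb{w}}\leq K\rho_{\mb{Z}}(\mb{w})\}$. Let $\hat{\mb{W}}$ equal $\mb{W}$ with probability $\lambda$, and otherwise be uniform on $\mc{L}$. The ideal decoder observes $\mb{Z}$, $h$, the sets $\{\mb{w}:\xi_{\mb{w}}\leq t_j\}$ for $j\leq m$, and $\hat{\mb{W}}$.

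Suppose that $h$ is injective on $\mc{L}$. Then $t_{j^*}=K\rho_{\mb{Z}}(\mb{W})$, the sets $\mc{A}_j$ are the ideal ones, and the last label designates one element of $\mc{L}$, which we couple to equal $\hat{\mb{W}}$. Injectivity fails with probability at most $\E|\mc{L}|^2/K^3\leq(K+2)^2/K^3$. Hence, for $|\phi|\leq1$, the optimal average payoffs of the real and the ideal decoder differ by $O(1/K)$.

We now compute the ideal beliefs. Given $\mb{Z}=\mb{z}$, the joint density of $(\mb{W},\xi)$ at a point with $\rho_{\mb{z}}(\mb{w})>0$ is
\begin{align}
\rho_{\mb{z}}(\mb{w})\cdot\frac{\mb{1}\{\xi_{\mb{w}}\leq K\rho_{\mb{z}}(\mb{w})\}}{K\rho_{\mb{z}}(\mb{w})}=\frac1K\,\mb{1}\{\mb{w}\in\mc{L}\}.
\end{align}
So $\mb{W}$ is uniform on $\mc{L}$ given $(\mb{Z},h,\xi)$. It is also uniform on $\mc{L}$ given $\mb{Z}$, $h$ and the observed sets, because these determine $\mc{L}$. The transition from $\mb{W}$ to $\hat{\mb{W}}$ is symmetric on $\mc{L}$. This has two consequences. First, $(\hat{\mb{W}},\mb{Z})$ has the same distribution as $(\mb{W},\mb{Z})$. Second, the posterior probability that $\mb{W}=\mb{w}\in\mc{L}$ is $\lambda\mb{1}\{\mb{w}=\hat{\mb{W}}\}+(1-\lambda)/|\mc{L}|$.

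Given $(\mb{W},\mb{Z})$, the source $\mb{U}$ is independent of the observation. The ideal belief about $U_i$ is therefore
\begin{align}
\lambda\,\QQ(\cdot|\hat W_i,Z_i)+(1-\lambda)\,\PP(\cdot|Z_i)+\frac{1-\lambda}{|\mc{L}|}\sum_{\mb{w}\in\mc{L}}e_i(\mb{w}),\label{eq:idealbelief}
\end{align}
where $e_i(\mb{w})=\QQ(\cdot|w_i,Z_i)-\PP(\cdot|Z_i)$. We have $\|e_i(\mb{w})\|_2^2\leq2$ and $\sum_{\mb{w}}\rho_{\mb{Z}}(\mb{w})e_i(\mb{w})=0$. Given $\mb{Z}$, each $\mb{w}$ belongs to $\mc{L}_0$ independently with probability $K\rho_{\mb{Z}}(\mb{w})$. Thus $\sum_{\mb{w}\in\mc{L}_0}e_i(\mb{w})$ has mean zero and second moment at most $2K$. Chebyshev's inequality gives $\Pr(|\mc{L}_0|<K/2)\leq4/K$. Consequently,
\begin{align}
\E\,\bigg\|\frac1{|\mc{L}|}\sum_{\mb{w}\in\mc{L}}e_i(\mb{w})\bigg\|_2\leq\frac2K\big(\sqrt{2K}+\sqrt2\big)+\frac{4\sqrt2}K=O(K^{-1/2}).\label{eq:dust}
\end{align}

Write $p^\lambda=\lambda\QQ(\cdot|W,Z)+(1-\lambda)\PP(\cdot|Z)$, and let $\beta_i$ be the distribution of $U_i$ given $(\Pi,\mb{Z})$ in the real conversation. The coupling, \eqref{eq:idealbelief} and \eqref{eq:dust} show that, for $|\phi|\leq1$ and uniformly in $k$,
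\begin{align}
\frac1k\sum_{i=1}^k\E\,\mu_\phi(Z_i,\beta_i)=\E\,\mu_\phi(Z,p^\lambda)+O(K^{-1/2}).
\end{align}
Apply Lemma \ref{lem:penalty} to the finitely many values of $(Z,p^\lambda)$. The resulting $\Lambda$ depends neither on $K$ nor on $k$. For large $k$,
\begin{align}
\Phi^\star_k(C,R)&\geq\frac1k\sum_{i=1}^k\E\,\psi_\en(Z_i,\beta_i)
\geq\frac1k\sum_{i=1}^k\E\big[\Lambda\mu_{\phi_\de}(Z_i,\beta_i)-\mu_\chi(Z_i,\beta_i)\big]\nonumber\\
&\geq\E\,\psi_\en(Z,p^\lambda)-O(K^{-1/2}).
\end{align}
Letting $K\to\infty$ proves \eqref{eq:decoy}. \hfill$\blacksquare$

\end{document}
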